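# Gaps in Jittered Selection Frequencies: Sharp Error Control for the Largest-Gap Rule with Any Base Selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** 2D Stability Selection adds Gaussian noise to the design, sorts the selection frequencies and keeps the variables above the largest gap. No false-positive bound is known for this rule. We ask whether irrelevant variables can produce a gap on their own. Suppose that $d$ irrelevant variables form an exchangeable Gaussian block. We show that the worst-case probability that some of them lie above a gap of height $\gamma$, while at least half lie below it, is $\exp\{-(r+o(1))\sqrt{2\log d}\}$. The constant $r$ is explicit in $\gamma$, the noise grid and the subsampling fraction. The worst case is over all sample sizes and all base selectors that treat the variables symmetrically, however many variables they select. Without the noise, a quarter of the block can lie above a gap of height $1/2$. We also show that, on a probit scale, the sorted frequencies of the block are asymptotically nowhere more spread out than normal order statistics. This gives control of the false discovery proportion from the frequencies alone.

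**Keywords:** Stability Selection, Design Jittering, Largest-Gap Rule, False Discovery Proportion, Gaussian Isoperimetry

**MSC 2020 Classification:** Primary 62F07; secondary 62J07, 60E15

## 1 Introduction

### 1.1 Problem and approach

Stability Selection (Meinshausen and Bühlmann, 2010) runs a base selector on random half-samples and reports the variables whose selection frequency reaches a threshold $\tau>1/2$. If a fit selects $q$ of the $p$ variables on average, the classical bound on the expected number of false positives is $q^2/\{(2\tau-1)p\}$. This bound requires a threshold fixed in advance, and it is small only when $q\ll\sqrt p$.

Nouraie, Zhu and Muller (2026) proposed 2D Stability Selection (2D-SS). It also adds Gaussian noise to the design, a step called *jittering*, and averages the frequencies over a grid of noise levels. The averages can be far below $1/2$, and the algorithm cuts them at their largest gap. The authors note that their error bound does not cover this rule. They also find that a deterministic elastic net excludes correlated irrelevant variables as well as jittering does, which leaves the role of the randomness unclear.

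We ask: *can irrelevant variables open a gap in the jittered frequencies?* They rarely can, whatever the base selector. Jittering makes every frequency a smooth function of the design. Two designs with different sets of the same size above a gap must therefore be far apart. Symmetry produces many such sets, all equally likely, and Gaussian space cannot hold many well-separated regions unless their total probability is small.

### 1.2 Contributions

*(i) Error control for gaps.* We give a finite-sample bound on the probability that a gap splits the irrelevant block (Theorem 1), and hence an error bound for the largest-gap rule (Corollary 1). It does not involve the sample size, the position of the gap on the frequency scale, or $q$. It fails without jitter (Proposition 1).

*(ii) The exact rate.* We determine the worst-case rate, including the constant in the exponent, for every grid, set of weights and subsampling fraction (Theorem 2). The constant is twice the one that the separation argument above gives.

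*(iii) The whole profile.* After a probit transformation, the upper half of the block's normal quantile plot has slope at most one, up to a vanishing error (Theorem 3). A step-up rule then controls the false discovery proportion even when no gap is present (Corollary 2).

Proposition 2 extends these results to independent non-Gaussian variables, and to all irrelevant variables of a Gaussian design with known covariance.

### 1.3 Motivating example

Consider marginal screening on the full sample: variable $k$ is selected when its jittered column has inner product at least $t$ with $Y/\|Y\|$. Write $Z_k=X_k^\top Y/\|Y\|$. At noise level $\delta$ the selection frequency satisfies
$$f_k=\Phi\{(Z_k-t)/\delta\},\qquad \delta\,\Phi^{-1}(f_k)=Z_k-t .$$
For standard Gaussian columns independent of each other and of $Y$, the $Z_k$ are independent standard normal variables. Their spacings vanish as their number grows, whatever $t$ is.

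The Lasso, boosting and random forests have no such formula, and their decision on one variable depends on all the others. Theorems 2 and 3 show that, on the full sample, this example is nevertheless the worst case to leading order.

### 1.4 Related work

*Error bounds for Stability Selection.* Shah and Samworth (2013) improve the classical bound under shape restrictions. Beinrucker et al. (2016) obtain higher powers of $q/p$ from smaller disjoint subsamples. Melikechi and Miller (2026) obtain them under a condition on simultaneous selection. All these bounds need a small selection probability per fit. Ours need none, at the price of a Gaussian assumption on the irrelevant variables. Sun and Melikechi (2026) bound the fluctuation of bagged frequencies for any selector, in order to study agreement between data sets.

*Data-driven thresholds.* The closest result is Theorem 5 of Nouraie et al. (2026). It shows that the largest-gap rule succeeds if the gap between the relevant and irrelevant variables dominates all others. We bound the chance that an observed gap has irrelevant variables above it, with no condition on the signal. Huang et al. (2025) choose the threshold at an elbow and insert it in the classical bound. Knockoffs (Candès et al., 2018) control the false discovery rate exactly, by fitting artificial variables alongside the real ones.

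*Smoothing and isoperimetry.* Lemma 1 is essentially the certificate of randomised smoothing (Cohen et al., 2019; Salman et al., 2019). The probit of a frequency also serves as a distance in the multiscale bootstrap (Shimodaira, 2004). The isoperimetric step in Theorem 1 is the argument of Fawzi et al. (2018) for classifiers with many classes. Inequality (5) below is a leave-one-out variance bound of the kind used by Rogers and Wagner (1978). To our knowledge, the application to gaps and Theorems 2 and 3 are new.

### 1.5 Organisation of the paper

Section 2 states the results and gives the short proofs. Section 3 evaluates the finite-sample bound, and Section 4 discusses its scope. The Appendix proves Theorems 2 and 3.

## 2 Methodology

**Procedure.** The data are $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$. Fix a finite grid $\mathcal G\subset[0,\infty)$ with positive weights $w_\delta$ that sum to one, and put $w_0=0$ if $0\notin\mathcal G$. A fit at level $\delta$ draws a uniform subset $I$ of $n_1=\rho n$ rows, adds independent $\mathcal N(0,\delta^2)$ noise to the entries of $X_I$, and applies the base selector. 2D-SS has $\rho=1/2$, and its variant Jitter-only has $\rho=1$.

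Let $f_k^{(\delta)}$ be the probability, given the data, that such a fit selects $k$, and let $\bar f_k=\sum_\delta w_\delta f_k^{(\delta)}$. The largest-gap rule estimates $\bar f_k$ from $B$ independent fits per level, sorts the estimates and cuts at the largest difference between neighbours.

**Setting.** Let $N$ be a set of $d\ge2$ irrelevant variables. It need not be known.

**Assumption 1 (Exchangeable block and symmetric selector).**

(a) For $k\in N$ we have $X_k=\mu+\sigma G_k$, where $0<\sigma\le1$ and $\mu\in\mathbb R^n$ may be random. The $n\times d$ matrix $G$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $(\mu,X_{N^c},Y)$.

(b) The base selector uses only the jittered subsample, its responses, the level $\delta$ and its own randomness. Permuting the columns of its input permutes the law of its output accordingly.

Part (a) covers independent and positively equicorrelated standard Gaussian variables. Nothing else is assumed about $Y$ or the other variables. Part (b) allows standardisation and tuning within each fit.

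**Notation.** In the upper bounds we condition on $(\mu,X_{N^c},Y)$. For $k\in N$ we can then write
$$f_k^{(\delta)}(G)=\mathbb E\,h_{k,I}^{(\delta)}(G_I+\delta W),\qquad 0\le h_{k,I}^{(\delta)}\le1, \tag{1}$$
where the expectation is over $I$ and a standard Gaussian matrix $W$. If $\sigma<1$, the surplus jitter, of variance $\delta^2(1-\sigma^2)$, is absorbed into $h$. Permuting the columns of $G$ permutes these frequencies.

Matrices carry the Frobenius norm. We write $\bar\Phi=1-\Phi$ and $z_u=\bar\Phi^{-1}(u)$. A subscript $(v)$ denotes the $v$th largest value *within $N$*.

We use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). If a Borel set $A$ has standard Gaussian measure at least $\Phi(z)$, its open $x$-neighbourhood $A^x$ has measure at least $\Phi(z+x)$. Consequently, for $x>0$ and $0<u<1$,
$$\mathbb P(A^x)\le u\quad\Longrightarrow\quad\mathbb P(A)\le\bar\Phi(z_u+x)\le u\,e^{-xz_u}. \tag{2}$$

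### 2.1 Error Control for the Largest-Gap Rule

Suppose that $w_0<1$, and define
$$\omega(x)=\sum_{\delta\in\mathcal G}w_\delta\,\omega_\delta(x),\qquad \omega_\delta(x)=2\Phi\Big(\frac{\sqrt\rho\,x}{2\delta}\Big)-1\ \ (\delta>0),\qquad\omega_0\equiv1 .$$
The function $\omega$ increases strictly from $w_0$ to $1$. For $\gamma\in(w_0,1)$, let $r=r(\gamma)$ solve $\omega(r)=\gamma$. For a single level,
$$r=2\delta\rho^{-1/2}\,\Phi^{-1}\{(1+\gamma)/2\}.$$

**Lemma 1 (Smoothness of jittered frequencies).** Let $k\in N$.

(a) $|f_k^{(\delta)}(G)-f_k^{(\delta)}(G')|\le\omega_\delta(\|G-G'\|)$ for all $G,G'$.

(b) If $\delta>0$ and $0<f_k^{(\delta)}<1$, then $\delta\,\Phi^{-1}(f_k^{(\delta)})$ is $1$-Lipschitz in $G$.

*Proof.* Part (a) is trivial for $\delta=0$. For $\delta>0$ and fixed $I$, the two Gaussian laws in (1) are at total variation distance $2\Phi(\|G_I-G'_I\|/2\delta)-1$. This is concave in $\|G_I-G_I'\|^2$, whose mean is $\rho\|G-G'\|^2$. Jensen's inequality gives (a).

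For (b), averaging over $I$ first writes the frequency as $\mathbb E\,h(G+\delta W)$ with $0\le h\le1$. The Neyman–Pearson lemma gives $\Phi^{-1}(f_k^{(\delta)}(G'))\le\Phi^{-1}(f_k^{(\delta)}(G))+\|G-G'\|/\delta$. ∎

Let $\Delta_v=\bar f_{(v)}-\bar f_{(v+1)}$. Let $V_\gamma$ be the largest $v\le d/2$ with $\Delta_v\ge\gamma$, and put $V_\gamma=0$ if there is none. A cut at any gap of height at least $\gamma$ that keeps at most $d/2$ variables keeps at most $V_\gamma$ members of $N$.

**Theorem 1 (Finite-sample gap bound).** Under Assumption 1, let $\gamma\in(w_0,1)$, $1\le v<d$ and $M=\binom dv$. Then
$$\mathbb P(\Delta_v\ge\gamma)\ \le\ b_v:=M\,\bar\Phi(z_{1/M}+r/2)\ \le\ e^{-rz_{1/M}/2}.$$

*Proof.* For $T\subset N$ with $|T|=v$, put
$$A_T=\{G:\ \bar f_j(G)-\bar f_k(G)\ge\gamma\ \text{ for all }j\in T,\ k\in N\setminus T\}.$$
The event $\{\Delta_v\ge\gamma\}$ is the union of these $M$ sets. Let $G\in A_T$ and $G'\in A_{T'}$ with $T\ne T'$, and choose $j\in T\setminus T'$ and $k\in T'\setminus T$. By Lemma 1(a),
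$$2\gamma\le(\bar f_j-\bar f_k)(G)-(\bar f_j-\bar f_k)(G')\le2\,\omega(\|G-G'\|).$$
Hence $\|G-G'\|\ge r$, and the neighbourhoods $A_T^{r/2}$ are disjoint. Column permutations map them onto one another, so each has probability at most $1/M$. Apply (2) and sum over $T$. ∎

**Corollary 1 (Largest-gap rule).** Let the rule return $\hat S$ after cutting at an empirical gap of height $\hat\gamma$. For $\alpha_{\rm MC}\in(0,1)$ put
$$\varepsilon_{\rm MC}=\Big\{\frac{\log(2p/\alpha_{\rm MC})}{2B}\sum_\delta w_\delta^2\Big\}^{1/2}.$$
Under Assumption 1, for every $\gamma\in(w_0,1)$,
$$\mathbb P\big(\hat S\cap N\ne\emptyset,\ |\hat S|\le d/2,\ \hat\gamma\ge\gamma+2\varepsilon_{\rm MC}\big)\le\mathbb P(V_\gamma\ge1)+\alpha_{\rm MC}\le\sum_{v\le d/2}b_v+\alpha_{\rm MC}.$$

*Proof.* By Hoeffding's inequality, with probability at least $1-\alpha_{\rm MC}$ all $p$ estimates are within $\varepsilon_{\rm MC}$ of their targets. In that case the event on the left implies $\Delta_v\ge\gamma$ for $v=|\hat S\cap N|$. ∎

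Subsampling alone gives no such guarantee.

**Proposition 1 (The noise is needed).** Let $\mathcal G=\{0\}$ and let $X$ be standard Gaussian and independent of $Y$, with $d=p$. For every $n$ there is a selector satisfying Assumption 1 for which $\mathbb P(V_\rho\ge d/5)\to1$ as $d\to\infty$.

*Proof.* Select $k$ when $\max_{i\in I}X_{ik}\le t$, where $\Phi(t)^n=1/4$. A column with no entry above $t$ has frequency $1$, and every other column has frequency at most $1-\rho$. The number of columns of the first kind is $\mathrm{Bin}(d,1/4)$. ∎

### 2.2 The Exact Worst-Case Rate

**Theorem 2 (Sharp rate).** Fix the grid, the weights, a rational $\rho\in(0,1]$ and $\gamma\in(w_0,1)$. Take suprema over all $n$, $p$, data distributions and base selectors that satisfy Assumption 1 with $|N|=d$. As $d\to\infty$, both $\sup\mathbb P(V_\gamma\ge1)$ and $\sup\mathbb E\,V_\gamma$ equal
$$\exp\big\{-(r(\gamma)+o(1))\sqrt{2\log d}\big\}.$$

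The proof is in the Appendix. Theorem 1 enlarges the sets $A_T$ only to the radius $r/2$, at which they may begin to overlap. We show that they can be enlarged to any radius below $r$ while every point stays in boundedly many of them. This step uses the Gaussian form (1), not only Lemma 1.

For $\rho=1$ the screening rule of Section 1.3 attains the rate. Take $t=z_{1/d}+r/2$. If one $Z_k$ exceeds $t+r/2$ and the rest are below $t-r/2$, then $\Delta_1\ge\omega(r)=\gamma$. Hence
$$\mathbb P(\Delta_1\ge\gamma)\ge e^{-1}d\,\bar\Phi(z_{1/d}+r).$$
For $\rho<1$, subsampling smooths this rule further. The Appendix constructs a selector that removes the extra smoothing.

### 2.3 The Whole Profile and the False Discovery Proportion

With signals of mixed strength, the largest gap can fall among the relevant variables (Nouraie et al., 2026, Study 5). To cut lower down, we need to control the whole sorted profile. Fix one level $\delta>0$ and any $\rho$. Suppose that all frequencies lie in $(0,1)$, and define the *scores*
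$$g_k=\delta\,\Phi^{-1}\big(f_k^{(\delta)}\big).$$

**Theorem 3 (Spacings are at most Gaussian).** There is an absolute constant $C$ with the following property. Under Assumption 1, for every $\epsilon\in(0,1]$, with probability at least $1-C\epsilon^{-5}\exp(-\epsilon\sqrt{\log d}/8)$,
$$g_{(v)}-g_{(K)}\le z_{v/d}-z_{K/d}+\epsilon\qquad\text{for all }1\le v\le K\le d/2. \tag{3}$$

The proof is in the Appendix. It applies to every permutation-equivariant family of $1$-Lipschitz functions of independent standard Gaussian vectors. By Section 1.3, the coefficient one on $z_{v/d}-z_{K/d}$ cannot be lowered. By the example after Theorem 2, the order $\sqrt{\log d}$ in the exponent cannot be improved for fixed $\epsilon$.

Inequality (3) lets the score at one rank calibrate all the scores above it. Let $g_{[1]}\ge\dots\ge g_{[p]}$ be the sorted scores of *all* variables, and let $d_0\le d$ be a known lower bound. For $1\le K\le d_0/2$ and $\alpha\in(0,1)$ put
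$$\hat Z_j=z_{K/d_0}+g_{[j]}-g_{[K]}-\epsilon,\qquad R=\max\{j\le K:\ \hat Z_j\ge z_{\alpha j/p}\},$$
with $R=0$ if the set is empty. Keep the $R$ variables with the highest scores.

**Corollary 2 (False discovery proportion).** On the event (3), the number $V$ of kept variables in $N$ satisfies $V\le\alpha R$, simultaneously for all $\alpha$ and $K$.

*Proof.* If $V\ge1$, then $V\le K$, $g_{[R]}\le g_{(V)}$, $g_{[K]}\ge g_{(K)}$ and $z_{K/d_0}\le z_{K/d}$. Thus (3) gives $z_{\alpha R/p}\le\hat Z_R\le z_{V/d}$, so $V\le\alpha Rd/p$. ∎

The choice $\epsilon=(\log d_0)^{-1/4}$ makes both the slack and the failure probability vanish as $d_0\to\infty$. In the example of Section 1.3, suppose that $K\to\infty$, $p-d=o(K)$ and $d_0/d\to1$. Then $g_{[K]}=z_{K/d_0}-t+o_{\mathbb P}(1)$, so the $\hat Z_j$ are the sorted exact $z$-scores up to a common shift of $o_{\mathbb P}(1)$. Up to that shift, the rule is the procedure of Benjamini and Hochberg (1995), capped at $K$ selections.

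With finitely many fits, rank by estimated frequency, subtract $\varepsilon_{\rm MC}$ from the $j$th estimate and add it to the $K$th, truncating to $[0,1]$. The same proof applies, with an extra failure probability $\alpha_{\rm MC}$.

### 2.4 Beyond Exchangeable Gaussian Variables

In two cases, Assumption 1(a) can be enforced by transforming the design once, before any fit. The first transformation is the random normal scores of Bell and Doksum (1965). The second is, up to scale, the difference between a Gaussian design and its knockoff copy (Candès et al., 2018); compare the whitening of Li and Fithian (2021).

**Proposition 2 (Two reductions).**

(a) Let the columns in $N$ be independent of each other and of $(X_{N^c},Y)$, each with i.i.d. entries from its own arbitrary law. Replace every column of $X$ by $n$ fresh standard normal draws arranged in the same order, breaking ties at random. The new design satisfies Assumption 1(a).

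(b) Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$ with $c=\lambda_{\min}(\Sigma)>0$, and let $Y$ be a function of $X_S$ and independent noise. Put $\widetilde X=\sqrt c\,X\Sigma^{-1}+\Xi$, where $\Xi$ is independent of the data and has i.i.d. $\mathcal N(0,I_p-c\Sigma^{-1})$ rows. Then $\widetilde X$ satisfies Assumption 1(a) with $N=S^c$.

*Proof.* (a) The rank vectors of the columns in $N$ are independent uniform permutations, independent of the rest. Normal order statistics in uniformly random order are i.i.d. normal.

(b) A row of $\widetilde X$ has covariance $I_p$, and its covariance with the same row of $X$ is $\sqrt c\,I_p$. So $\widetilde X_{S^c}$ is standard Gaussian and independent of $(\widetilde X_S,X_S)$, and hence of $(\widetilde X_S,Y)$. ∎

Part (b) covers the correlated irrelevant variables that motivate 2D-SS, with no irrepresentable condition. It requires $\Sigma$ to be known, and in a linear model it multiplies the coefficients by $\sqrt c$.

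## 3 Numerical Results

Table 1 evaluates the leading terms of Theorem 1. The entries are rounded values of the formula; we ran no simulations.

**Table 1.** The bounds $b_v$ for $d=1{,}000$, half-samples and uniform weights.

| Grid | $\gamma$ | $r$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|---|
| $\{0,0.25,0.5,0.75,1\}$ | 0.5 | 0.69 | 0.29 | 0.18 | 0.12 |
| $\{1\}$ | 0.3 | 1.09 | 0.14 | 0.063 | 0.035 |
| $\{1\}$ | 0.5 | 1.91 | 0.026 | 0.0065 | 0.0024 |
| $\{2\}$ | 0.5 | 3.82 | $3\times10^{-4}$ | $2\times10^{-5}$ | $2\times10^{-6}$ |

The first row uses the default grid of Nouraie et al. (2026), where the bound is weak at this dimension. It becomes informative for large gaps once $\delta\ge1$. The entries hold even for a selector that picks $100$ of $1{,}000$ variables per fit. For such a selector the classical bound is at least $10$ at every threshold.

## 4 Discussion

### 4.1 Summary of the findings

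Nouraie et al. (2026) attribute the exclusion of correlated variables to the mean effect of jittering, which is a ridge penalty. The randomness has a separate effect. It limits how far apart the frequencies of exchangeable variables can lie, for every symmetric base selector. This makes the height of a gap evidence about the variables above it, and Theorem 2 gives the exact worst-case rate.

### 4.2 Practical use

The height of the gap should be reported with the selected set. Corollary 1 bounds the error of accepting that set only when the height exceeds a value fixed in advance. Weight at $\delta=0$ is costly, since gaps below $w_0$ are not certified. Tuning on the full data is not covered directly, but a choice among finitely many prespecified settings can be handled by a union bound.

### 4.3 Limitations and future work

The guarantees concern the block $N$. Without Proposition 2(b), an irrelevant variable outside it can lie above a gap. They also do not say that every relevant variable is found.

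The convergence in $d$ is slow, necessarily so by Theorem 2. The constant in Theorem 3 is large, so Corollary 2 should be read asymptotically. For $\rho<1$ the extremal selector is artificial, and the Lasso may do better. We do not know the sharp slope in (3) for a fixed $\rho<1$.

## Appendix

### Proof of Theorem 2: upper bound

**Lemma 2 (Bounded overlap).** Fix $v$ and $0<x<r$. There is a number $J$, depending only on $v$, $x$, $\gamma$, $\rho$, the grid and the weights, such that no ball of radius $x$ meets more than $J$ of the sets $A_T$ with $|T|=v$.

*Proof.* **Step 1: a nearly regular configuration.** Fix an integer $L\ge2$. Suppose that the ball of radius $x$ about $G^0$ meets many of the $A_T$, and choose one point from each intersection.

The sunflower lemma (Erdős and Rado, 1960) states that any family of more than $v!(m-1)^v$ sets of size $v$ contains $m$ sets whose pairwise intersections all coincide. Each of these $m$ sets has an element that lies in none of the others.

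Divide $[-x^2,x^2]$ into intervals of length at most $x^2/\sqrt L$. Colour each pair of the corresponding $m$ points by the interval that contains their inner product, taken with origin $G^0$. For $m$ large in terms of $L$, Ramsey's theorem gives $L$ points whose pairs all have one colour.

So if the ball meets more than some $J(L,v)$ sets, there are points $G^1,\dots,G^L$ in it, variables $k_1,\dots,k_L$ and a number $c\in[-x^2,x^2]$ such that, for $i\ne l$,
$$\bar f_{k_l}(G^l)-\bar f_{k_i}(G^l)\ge\gamma,\qquad|\langle G^i-G^0,G^l-G^0\rangle-c|\le x^2/\sqrt L .$$
Writing $\operatorname{ave}$ for the average over all indices in $\{1,\dots,L\}$, the first inequality gives
$$(1-1/L)\gamma\le\operatorname{ave}_i\big\{\bar f_{k_i}(G^i)-\operatorname{ave}_l\bar f_{k_i}(G^l)\big\}. \tag{4}$$

**Step 2: centring.** Put $\bar G=\operatorname{ave}_lG^l$ and $e^l=G^l-\bar G$. Then $\operatorname{ave}_l\|e^l\|^2\le x^2$ and $\|e^l\|\le2x$. The Gram matrix of the $G^l-G^0$ is $c\mathbf 1\mathbf 1^\top+E$ with $\|E\|^2\le5x^4L$. Centring removes the first term and does not increase the norm of the second.

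Restricting to the rows in $I$ decreases a Gram matrix in the positive semidefinite order, and therefore in Frobenius norm. Hence, for every $I$,
$$\operatorname{ave}_{i,l}\langle e^i_I,e^l_I\rangle=0,\qquad\operatorname{ave}_{i,l}\langle e^i_I,e^l_I\rangle^2\le5x^4/L .$$

**Step 3: the mixture is close to one Gaussian.** Let $\delta>0$. The $\chi^2$ divergence of the mixture $\operatorname{ave}_l\mathcal N(G^l_I,\delta^2\mathrm{Id})$ from $\mathcal N(\bar G_I,\delta^2\mathrm{Id})$ equals
$$\operatorname{ave}_{i,l}\exp\big(\langle e^i_I,e^l_I\rangle/\delta^2\big)-1\le\frac{5x^4}{2L\delta^4}\,e^{4x^2/\delta^2},$$
where we used $e^t\le1+t+t^2e^{|t|}/2$. Total variation distance is at most the square root of this divergence. By (1), for every $k\in N$,
$$\big|\operatorname{ave}_lf_k^{(\delta)}(G^l)-f_k^{(\delta)}(\bar G)\big|\le C_1/\sqrt L,$$
where $C_1$ depends only on $x$ and the grid. By Lemma 1(a) and the concavity of $t\mapsto\omega_\delta(\sqrt t)$,
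$$\operatorname{ave}_i\big\{f^{(\delta)}_{k_i}(G^i)-f^{(\delta)}_{k_i}(\bar G)\big\}\le\omega_\delta(x).$$
The level $\delta=0$ contributes at most $w_0$ to (4). Therefore $(1-1/L)\gamma\le\omega(x)+C_1/\sqrt L$. Since $\omega(x)<\gamma$, this is false for a large enough $L$, and we take $J=J(L,v)$. ∎

Now fix $x<r$ and let $d$ be large. For $v<36$, Lemma 2 and symmetry give $\mathbb P(A_T^x)\le J/M$, where $M=\binom dv\ge d$. By (2),
$$\mathbb P(\Delta_v\ge\gamma)\le Je^{-xz_{J/d}}=\exp\{-(x+o(1))\sqrt{2\log d}\}.$$
For $36\le v\le d/2$ we have $M\ge\max\{\binom d{36},2^v\}$, so
$$z_{1/M}\ge\sqrt{\log M}\ge\tfrac12\sqrt{\log\tbinom d{36}}+\tfrac12\sqrt{v\log2}.$$
Theorem 1 then gives
$$\sum_{36\le v\le d/2}v\,\mathbb P(\Delta_v\ge\gamma)\le\exp\{-(\tfrac32r+o(1))\sqrt{\log d}\},$$
which is negligible because $3/2>\sqrt2$. Finally, $\mathbb P(V_\gamma\ge1)\le\mathbb E V_\gamma\le\sum_{v\le d/2}v\,\mathbb P(\Delta_v\ge\gamma)$. Letting $x\uparrow r$ proves the upper bound. ∎

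### Proof of Theorem 2: lower bound

Take $p=d$ and $X=G$. The selector will screen column means and favour nearly constant columns, on which subsampling has little effect.

**Step 1: the selector.** Fix $\epsilon>0$ and put
$$x=r/2+\epsilon,\qquad\eta=\{\omega(2x)-\gamma\}/3>0,\qquad u_0=\rho\epsilon^2\eta .$$
Let $\psi(t)=\sum_\delta w_\delta\,\mathbb P(\sqrt\rho\,t+\delta\zeta\ge0)$, with $\zeta$ standard normal. Then $\psi(x)-\psi(-x)=\gamma+3\eta$.

Let $\beta_\delta$ be the $\mathcal N(0,1+\delta_{\max}^2-\delta^2)$ density and let $\beta=\beta_0$, so that $\mathbb E\beta_\delta(y+\delta\zeta)=\beta(y)$. Let $\nu$ be the law with density proportional to $\exp\{\Lambda\beta(y)-y^2/2\}$. Since $\beta$ decreases strictly in $|y|$, the second moment of $\nu$ tends to zero as $\Lambda\to\infty$. Fix $\Lambda>0$ for which it is below $u_0/2$, and put $\bar\beta=\int\beta\,d\nu$.

Choose $n\asymp(\log d)^{3/4}$ with $\rho n$ an integer, and let $a>0$ be specified below. Write the entries of a column as $a/\sqrt n+y_i$, and its jittered entries as $a/\sqrt n+\tilde y_i$. At level $\delta$, select the column if it passes both tests
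$$\sum_{i\in I}\tilde y_i\ge0,\qquad\sum_{i\in I}\{\beta_\delta(\tilde y_i)-\bar\beta\}\ge0 .$$
This selector satisfies Assumption 1, and the $\bar f_k$ are i.i.d.

**Step 2: its frequencies.** Put
$$Z=\frac1{\sqrt n}\sum_iy_i,\qquad H=\frac1{\sqrt n}\sum_i\{\beta(y_i)-\bar\beta\},\qquad U=\frac1n\sum_iy_i^2 .$$
Condition on $y$ and divide both test statistics by $\sqrt{n_1}$. The first equals $\sqrt\rho Z+\xi+\delta\zeta$, where $\xi$ is independent of $\zeta$ and has mean zero and variance at most $U$. The second has mean $\sqrt\rho H$ and bounded variance.

By Chebyshev's inequality, $\mathbb P(|\xi|>\sqrt\rho\,\epsilon)\le\eta$ when $U\le u_0$. The same inequality gives a constant $C_2$, independent of $d$, for which the following hold.

- If $U\le u_0$, $Z\ge x+\epsilon$ and $H\ge C_2$, then $\bar f\ge\psi(x)-2\eta$.
- If $U\le u_0$ and $Z\le-x-\epsilon$, then $\bar f\le\psi(-x)+\eta$.
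- If $H\le-C_2$ or $Z\le-C_2(1+U)$, then $\bar f\le\eta$.

Call a column *high* if $\bar f\ge\psi(x)-2\eta$ and *low* if $\bar f\le\psi(-x)+\eta$. The two thresholds differ by $\gamma$.

**Step 3: change of measure.** The density of $y$ with respect to $\nu^{\otimes n}$ is
$$\kappa\exp(-aZ-\Lambda\sqrt n\,H),\qquad\kappa=\exp(-a^2/2+c_\Lambda n),$$
where $c_\Lambda=\log\mathbb E\,e^{\Lambda\{\beta(\zeta)-\bar\beta\}}$. Choose $a$ as the positive solution of
$$2\kappa\exp\{a(x+\epsilon)+\Lambda C_2\sqrt n\}=1/d .$$
Then $a\sim\sqrt{2\log d}$, so $\sqrt n=o(a)$ and $a=o(n)$. By Step 2,
$$\mathbb P(\text{not low})\le\kappa e^{\Lambda C_2\sqrt n}\Big(e^{a(x+\epsilon)}+\mathbb E_\nu\big[e^{C_2a(1+U)}1\{U>u_0\}\big]\Big).$$
Under $\nu$, the variable $y_i^2$ has a finite exponential moment and mean below $u_0/2$. The Cauchy–Schwarz and Chernoff inequalities bound the last expectation by $\exp\{O(a)-c'n\}$ for some $c'>0$, which tends to zero. Hence $\mathbb P(\text{not low})\le1/d$ for large $d$.

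Under $\nu$, the variables $y_i$ and $\beta(y_i)$ are non-constant and uncorrelated. By the central limit theorem and the law of large numbers, the event
$$\{x+\epsilon\le Z\le x+2\epsilon,\quad C_2\le H\le C_2+1,\quad U\le u_0\}$$
has $\nu^{\otimes n}$-probability bounded away from zero for large $d$. Therefore
$$\mathbb P(\text{high})\ge\kappa\exp\{-a(x+2\epsilon)-O(\sqrt n)\}=d^{-1}\exp\{-(r+5\epsilon+o(1))a\}.$$

If one column is high and the others are low, then $\Delta_1\ge\gamma$. By independence, this has probability at least $d\,\mathbb P(\text{high})(1-1/d)^{d-1}$. Since $\epsilon$ is arbitrary, the lower bound follows. ∎

### Proof of Theorem 3

By Lemma 1(b), each $g_k$ with $k\in N$ is $1$-Lipschitz in $G$, and so is each order statistic $g_{(v)}$. All sums below are over $N$. Write $[t]=\min\{1,\max(t,0)\}$.

**Step 1: a leave-one-out variance bound.** Let $\mathbb E_k$ and $\mathbb P_k$ integrate over column $k$ only, and let $D_k=\mathrm{Id}-\mathbb E_k$. The Gaussian Poincaré inequality, applied column by column, gives
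$$\sum_j\mathbb E(D_jh)^2\le\mathbb E\|\nabla h\|^2$$
for Lipschitz $h$. The $D_k$ are commuting orthogonal projections in $L^2$. Hence, for Lipschitz functions $h_k$,
$$\mathbb E(D_jh_j\,D_kh_k)=\mathbb E(D_jD_kh_j\cdot D_jD_kh_k)\le\tfrac12\mathbb E(D_kh_j)^2+\tfrac12\mathbb E(D_jh_k)^2 .$$
Summing over $j$ and $k$ gives
$$\mathbb E\Big(\sum_kD_kh_k\Big)^2\le\sum_k\mathbb E\|\nabla h_k\|^2 . \tag{5}$$

**Step 2: conditional quantiles.** For $0<u<1$ let
$$Q_k(u)=\min\{t:\mathbb P_k(g_k>t)\le u\},\qquad\bar Q(u)=\frac1d\sum_kQ_k(u).$$
Note that $\mathbb P_k\{g_k\ge Q_k(u)\}\ge u$. For $u\le u'$, apply isoperimetry in column $k$ to the set $\{g_k\le Q_k(u')\}$ and average over $k$. This gives
$$0\le\bar Q(u)-\bar Q(u')\le z_u-z_{u'} . \tag{6}$$

For each $k$, $Q_k(u)$ is one and the same symmetric $1$-Lipschitz function of the other $d-1$ columns. Symmetry and the Poincaré inequality give $\mathbb E(Q_j-Q_k)^2=2\,\mathbb E(D_jQ_k)^2\le2/(d-1)$ for $j\ne k$. Therefore
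$$\mathbb E\sum_k\{Q_k(u)-\bar Q(u)\}^2\le1 . \tag{7}$$

**Step 3: an order statistic is not too large.** Fix $0<\eta\le1/4$ and $1\le v\le d/2$. Take all quantiles at $u=(1-2\eta)v/d$, and put
$$h_k=[(g_k-Q_k)/\eta],\qquad J=\#\{k:|Q_k-\bar Q|>\eta\}.$$
Then $\mathbb E_kh_k\le u$, and $\mathbb EJ\le\eta^{-2}$ by (7). The gradient of $h_k$ has norm at most $2/\eta$ and vanishes almost everywhere outside $\{g_k>Q_k\}$. So the right side of (5) is at most $4v/\eta^2$.

If $g_{(v)}\ge\bar Q+2\eta$, then $v\le\sum_kh_k+J$, and hence $\sum_kD_kh_k+J\ge2\eta v$. Chebyshev's and Markov's inequalities give
$$\mathbb P\big\{g_{(v)}\ge\bar Q((1-2\eta)v/d)+2\eta\big\}\le5/(\eta^4v).$$

**Step 4: an order statistic is not too small.** Now take quantiles at $u=(1+2\eta)v/d\le3/4$. Put $\phi=g_{(v)}$ and $h_k=[(g_k-\phi)/\eta]$. At most $v$ of the $h_k$ are non-zero at any point. So $\sum_kh_k\le v$, and the right side of (5) is again at most $4v/\eta^2$. Let
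$$J=\#\{k:|Q_k-\bar Q|>\eta\text{ or }|D_k\phi|>\eta\},\qquad J'=\sum_k\mathbb P_k(|D_k\phi|>\eta).$$
By (7) and the Poincaré inequality, $\mathbb E(J+J')\le3/\eta^2$.

Suppose that $\phi\le\bar Q-4\eta$. Every $k$ not counted by $J$ satisfies $Q_k\ge\mathbb E_k\phi+2\eta$, and neither side of this inequality depends on column $k$. When that column is redrawn, $h_k=1$ whenever $g_k\ge Q_k$ and $|D_k\phi|\le\eta$. Hence, for these $k$,
$$\mathbb E_kh_k\ge u-\mathbb P_k(|D_k\phi|>\eta).$$
Summing gives $\sum_k\mathbb E_kh_k\ge du-J-J'$, and so $-\sum_kD_kh_k+J+J'\ge2\eta v$. As before,
$$\mathbb P\big\{g_{(v)}\le\bar Q((1+2\eta)v/d)-4\eta\big\}\le7/(\eta^4v).$$

**Step 5: uniformity in the rank.** For $u\le3/4$ we have $|dz_u/d\log u|=u/\Phi'(z_u)\le3$. Also $|\log(1\pm2\eta)|\le4\eta$. By (6) and Steps 3 and 4, $|g_{(v)}-\bar Q(v/d)|\le16\eta$ except with probability $12/(\eta^4v)$.

Fix an integer $1\le v_0\le d/2$. Apply this bound along the sequence $v_{i+1}=\min\{\lceil(1+\eta)v_i\rceil,\lfloor d/2\rfloor\}$, stopped at $\lfloor d/2\rfloor$. It satisfies $\sum_i1/v_i\le3/(\eta v_0)$. If an integer lies strictly between $v_i$ and $v_{i+1}$, then $\eta v_i>1$, so $v_{i+1}\le(1+2\eta)v_i$. By monotonicity and (6), except with probability $36/(\eta^5v_0)$,
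$$|g_{(v)}-\bar Q(v/d)|\le22\eta\qquad\text{for all }v_0\le v\le d/2 .$$
Take $\eta=\epsilon/88$. On this event, (6) gives (3) with slack $\epsilon/2$ for $v_0\le v\le K\le d/2$.

**Step 6: the top ranks.** The open $\epsilon/4$-neighbourhood of $\{g_k\ge g_{(v_0+1)}+\epsilon/2\}$ lies in $\{g_k>g_{(v_0+1)}\}$. By symmetry, the latter set has probability at most $v_0/d$. By (2) and a union bound over $k$,
$$\mathbb P\{g_{(1)}-g_{(v_0+1)}\ge\epsilon/2\}\le v_0\exp(-\epsilon z_{v_0/d}/4).$$

Choose $v_0=\lceil\exp(\epsilon\sqrt{\log d}/8)\rceil$. For $d$ above an absolute constant, $v_0\le d/2$ and $z_{v_0/d}\ge\sqrt{\log d}$. The last probability is then at most $2\exp(-\epsilon\sqrt{\log d}/8)$.

Outside this event, the first $v_0$ scores differ by less than $\epsilon/2$. This proves (3) for $K\le v_0$. For $v<v_0<K$, add Step 5 for the pair $(v_0,K)$ and use $z_{v_0/d}\le z_{v/d}$. The total failure probability is at most $C\epsilon^{-5}\exp(-\epsilon\sqrt{\log d}/8)$, and enlarging $C$ covers the remaining values of $d$. ∎
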